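\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\hY}{\hat{\mathbf{Y}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Noise}{\boldsymbol{\eta}}
\newcommand{\stheta}{\theta^{\star}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\ER}{\mathrm{ExcessRisk}}
\newcommand{\reff}{r_{\mathrm{eff}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Gains from Repeated Self-Distillation}
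\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-distillation retrains a model on a mixture of the original labels and its own predictions. For linear regression with a design of rank $r$, Pareek, Du and Oh showed that $r$ such steps can give an excess risk $\Omega(r)$ times smaller than that of the best single step or the best ridge estimator. We give a self-contained proof of their theorem in about a page. The upper bound is polynomial interpolation. Both lower bounds follow from a linear identity between two shrinkage factors and one use of the Cauchy--Schwarz inequality, with no optimization over hyperparameters. Under the original hypotheses, the argument improves the constant in the one-step bound by a factor of $128$, and it determines all three optimal risks to within $1\%$.
\end{abstract}

\section{Introduction}

In knowledge distillation \cite{hinton}, a student model learns from a teacher's predictions $\hat y_T$ as well as from the labels $y$. Its prediction $y_S(\theta)$ is charged the loss
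\begin{equation}\label{eq-loss}
\xi\cdot\ell\bigl(\hat y_T,y_S(\theta)\bigr)+(1-\xi)\cdot\ell\bigl(y,y_S(\theta)\bigr)\;,
\end{equation}
where $\xi$ is the imitation parameter. In \emph{self-distillation} (SD) the two models share an architecture and a training set. Each student can then teach a successor, and doing so can improve accuracy \cite{furlanello}.

\citet{pareek} quantified this improvement for fixed design linear regression. Their main theorem gives a family of rank-$r$ instances on which $r$-step SD has excess risk at most $\gamma^2/n$, while ridge and $1$-step SD have excess risk $\Omega(r\gamma^2/n)$ however they are tuned. Here $\gamma^2$ is the noise variance and $n$ is the sample size. Their lower bounds are obtained by analyzing the optimal hyperparameters, which for $1$-step SD is a long calculation. This suggests a question: \emph{Is there a single reason why every choice of hyperparameters fails?}

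There is. If ridge or $1$-step SD retains nearly all of the response along the signal direction, then it also retains a definite fraction of the noise along every other singular direction. A linear identity expresses this constraint, and $\xi$ does not appear in its coefficients.

\textbf{Contributions.}
\begin{itemize}
\item We give a short proof of \cite[Theorem 1]{pareek}, in its detailed form \cite[Theorem 6]{pareek}, using no result of that paper (Theorem~\ref{thm-main}). The one-step constant improves from $0.99/2^9$ to $0.99/4$, and the ridge constant from $0.98$ to $0.99$. The upper bound holds for every ridge penalty.
\item The same identity shows that the bounds are tight to within $1\%$ (Proposition~\ref{prop-tight}). The argument also applies when the signal lies along any singular direction, or only near one (Proposition~\ref{prop-general}).
\end{itemize}

\section{Related Work}

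\textbf{Theory of self-distillation.}
\citet{mobahi} analyzed repeated SD with $\xi=1$ through its action on the spectrum. \citet[Theorem 4.1]{borup} allowed a different weight at each step and wrote the fitted values as a polynomial in the ridge hat matrix. \citet{das} studied the bias and variance of one step with $\xi\in\R$, and gave a condition under which it beats tuned ridge. Our Lemma~\ref{lem-risk} is a known formula, rewritten in terms of residuals as is customary in iterative regularization \cite{engl}. That discarding principal components can beat ridge by an unbounded factor was observed by \citet{dhillon}.

More recently, \citet{dang} proved that one step strictly improves on ridge at every nonstationary penalty, subject to a nondegeneracy condition. They also examined extreme penalties under proportional asymptotics. In that asymptotic regime, \citet{lecoiu} showed that $s$ steps with varying penalties realize the optimal spectral shrinkage for a covariance with $s$ spikes, and that SD approaches the optimum for general covariances as the number of steps grows. Their work also considers a common penalty. We claim no novelty for the idea of matching a prescribed shrinkage rule by SD.

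\textbf{The earlier proof of the separation.}
The only earlier proof we know is that of \cite{pareek}, which has three parts. For $r$-step SD, it sets up a linear system for the optimal shrinkage factors, and argues invertibility through the matrix determinant lemma, a Vandermonde determinant and a limit of singular value decompositions. For ridge, it derives a stationarity equation for the best penalty and bounds its solution. For $1$-step SD, it minimizes a quadratic in $\xi$, splits the resulting numerator into three double sums, bounds the denominator in two ways, and minimizes over the penalty by calculus.

We keep their target shrinkage factors, and replace the invertibility argument by Lagrange interpolation with one extra node at zero. The main new ingredient is Eq.~\eqref{eq-key}, which lets one short argument replace both lower bound calculations.

\section{Problem formulation and background on self-distillation}

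\subsection{Linear regression}

The covariates are the columns of a fixed matrix $\X\in\R^{d\times n}$ of rank $r\ge1$. Its singular value decomposition is $\X=\sum_{j=1}^r s_j\bu_j\bv_j^\top$, with $s_1\ge\dots\ge s_r>0$.

\begin{assumption}\label{as-LR}
The responses are $\Y=\X^\top\stheta+\Noise$, where $\stheta\in\R^d$, $\E[\Noise]=0$ and $\E[\Noise\Noise^\top]=\gamma^2\bI_n$ with $\gamma>0$.
\end{assumption}

This assumption is in force throughout. The excess risk of an estimator is
\[
\ER(\htheta):=\frac1n\,\E\bigl\|\X^\top\htheta-\X^\top\stheta\bigr\|^2\;.
\]
We describe an instance by the quantities
\[
w_j:=\frac{s_j^2\langle\stheta,\bu_j\rangle^2}{\gamma^2}\;,\qquad
\kappa:=\frac{s_1^2}{s_r^2}\;,\qquad
\reff:=\sum_{j=1}^r\frac{s_j^4}{s_1^4}\;\ge\;\frac{r}{\kappa^2}\;.
\]
They are the signal-to-noise ratio in direction $j$, the condition number of $\X\X^\top$ on its range, and the stable rank of $\X\X^\top$.

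\subsection{Repeated self-distillation}

Fix $\lambda>0$ and $\xi^{(k)}=(\xi_1,\dots,\xi_k)\in\R^k$. The first teacher is the ridge estimator $\htheta_0=\htheta(\lambda):=(\X\X^\top+\lambda\bI_d)^{-1}\X\Y$. Student $i$ minimizes the penalized squared-loss form of Eq.~\eqref{eq-loss},
\[
\xi_i\|\X^\top\htheta_{i-1}-\X^\top\theta\|^2+(1-\xi_i)\|\Y-\X^\top\theta\|^2+\lambda\|\theta\|^2\;.
\]
Up to an additive constant this is a ridge objective with mixed labels, so
\begin{equation}\label{eq-rec}
\htheta_i=(\X\X^\top+\lambda\bI_d)^{-1}\X\bigl(\xi_i\X^\top\htheta_{i-1}+(1-\xi_i)\Y\bigr)\;.
\end{equation}
The \emph{$k$-step SD} estimator is $\htheta(\lambda,\xi^{(k)}):=\htheta_k$, written $\htheta(\lambda,\xi)$ when $k=1$. Its fitted values scale the component of $\Y$ along $\bv_j$ by a \emph{shrinkage factor} $f_j$, and these factors determine its risk.

\begin{lemma}\label{lem-risk}
Let $a_j:=s_j^2/(\lambda+s_j^2)\in(0,1)$, and define $f_1,\dots,f_r$ by
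\begin{equation}\label{eq-filter}
1-f_j=(1-a_j)\,q(a_j)\;,\qquad
q(a):=1+\xi_k\,a+\xi_k\xi_{k-1}\,a^2+\dots+\xi_k\cdots\xi_1\,a^k\;.
\end{equation}
Then
\begin{equation}\label{eq-risk}
\frac{n}{\gamma^2}\,\ER\bigl(\htheta(\lambda,\xi^{(k)})\bigr)=\sum_{j=1}^r\Bigl(w_j(1-f_j)^2+f_j^2\Bigr)\;.
\end{equation}
\end{lemma}

Appendix~\ref{app-risk} contains the proof. Ridge is the case $q=1$, in which $f_j=a_j$.

\section{Main results for linear regression}

Section~\ref{sec-sep} states the separation. Sections~\ref{sec-tight} and~\ref{sec-general} record two by-products of its proof, on which the separation does not depend.

\subsection{The $r$-step estimator beats the $1$-step estimator by a factor of order $r$}\label{sec-sep}

The following conditions define the family in \cite[Theorem 6]{pareek}. We keep their order, and allow equality in the second.

\begin{assumption}\label{as-family}
The instance $(\X,\stheta,\gamma^2)$ satisfies:
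\begin{enumerate}
\item $\stheta=\|\stheta\|\,\bu_1$;
\item $\|\stheta\|^2\ge99\,(r\gamma^2/s_r^2)(s_1^2/s_r^2)$, which under Condition 1 says $w_1\ge99\,r\kappa^2$;
\item $s_1>s_2>\dots>s_r$;
\item $\kappa\le2$.
\end{enumerate}
\end{assumption}

Such instances exist for every $r\le\min(n,d)$: take distinct $s_j^2\in[1,2]$ and $\stheta=20\gamma\sqrt r\,\bu_1$.

\begin{theorem}\label{thm-main}
Under Conditions 1 and 3 of Assumption~\ref{as-family},
\begin{align}
\forall\lambda>0,\ \exists\xi^{(r)}\in\R^r,\qquad
&\ER\bigl(\htheta(\lambda,\xi^{(r)})\bigr)<\frac{\gamma^2}{n}\;.\label{eq-upper}\\
\intertext{Under Conditions 1 and 2,}
\forall\lambda>0,\ \forall\xi\in\R,\qquad
&\ER\bigl(\htheta(\lambda,\xi)\bigr)\ge0.99\,\frac{\reff\,\gamma^2}{n}\;,\label{eq-one}\\
\forall\lambda>0,\qquad
&\ER\bigl(\htheta(\lambda)\bigr)\ge0.99\,\frac{r\gamma^2}{n}\;.\label{eq-ridge}
\end{align}
If Condition 4 also holds, the right side of Eq.~\eqref{eq-one} is at least $(0.99/4)\,r\gamma^2/n$.
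\end{theorem}

The complete proof is in Appendix~\ref{app-main}.

\textbf{Proof sketch.}
We want $f_1$ near $1$ and every other $f_j$ near $0$. With $r$ steps, $q$ has $r$ adjustable coefficients, so we can interpolate these values. With one step, $f_1$ and $f_j$ are affine functions of the same number $\xi$. Eliminating $\xi$ leaves a linear relation that prevents $1-f_1$ and $f_j$ from both being small. Each direction $j$ therefore pays either in its own variance or in a $1/r$ share of the squared bias.

\begin{remark}
Some polynomials with $q(0)=1$ do not arise from imitation parameters, for example $1+a^2$. Equivalently, the reparametrization $\xi^{(k)}\mapsto\bar\xi^{(k)}$ in \cite{pareek} is not onto, so solving for $\bar\xi^{(r)}$ leaves a step to be supplied. We supply it by a small perturbation. We neither need nor reprove the exact attainment of the optimal risk asserted in \cite[Theorem 4]{pareek}.
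\end{remark}

\subsection{The stable rank determines the gain}\label{sec-tight}

Each bound in Theorem~\ref{thm-main} has a nearly matching converse.

\begin{proposition}\label{prop-tight}
Under Conditions 1 and 2, every $k$-step SD estimator has excess risk at least $0.99\,\gamma^2/n$, and
\[
\inf_{\lambda>0,\ \xi\in\R}\ER\bigl(\htheta(\lambda,\xi)\bigr)\le\frac{\reff\,\gamma^2}{n}\;,\qquad
\inf_{\lambda>0}\ER\bigl(\htheta(\lambda)\bigr)\le\frac{r\gamma^2}{n}\;.
\]
\end{proposition}

See Appendix~\ref{app-tight} for the proof. Under Conditions 1--3, the ratio of the optimal $1$-step risk to the optimal $r$-step risk thus lies between $0.99\,\reff$ and $\reff/0.99$. The role of Condition 4 is only to make $\reff$ comparable to $r$.

\subsection{Exact alignment with the leading direction is not needed}\label{sec-general}

\citet[Section 4.2 and Appendix E.1]{pareek} point out that the signal may lie along another singular direction. Our argument gives bounds for an arbitrary $\stheta$.

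\begin{proposition}\label{prop-general}
Fix any $m$ with $w_m>0$, and let $\mu:=w_m/(w_m+r\kappa^2)$. For all $\lambda>0$ and $\xi\in\R$,
\[
\ER\bigl(\htheta(\lambda,\xi)\bigr)\ge\frac{\mu}{\kappa^2}\,\frac{r\gamma^2}{n}\;,\qquad
\ER\bigl(\htheta(\lambda)\bigr)\ge\mu\,\frac{r\gamma^2}{n}\;.
\]
Under Condition 3, for every $\lambda>0$,
\[
\inf_{\xi^{(r)}\in\R^r}\ER\bigl(\htheta(\lambda,\xi^{(r)})\bigr)
=\frac{\gamma^2}{n}\sum_{j=1}^r\frac{w_j}{1+w_j}
<\frac{\gamma^2}{n}\Bigl(1+\sum_{j\ne m}w_j\Bigr)\;.
\]
\end{proposition}

The proof is in Appendix~\ref{app-general}. For example, suppose that $\langle\stheta,\bu_m\rangle^2\ge(1-\beta)\|\stheta\|^2$ with $\beta\in[0,1)$, and that $s_m^2\|\stheta\|^2\ge99\,r\kappa^2\gamma^2$. Then
\[
\mu\ge\frac{0.99\,(1-\beta)}{1-0.99\,\beta}\;,\qquad
\sum_{j\ne m}w_j\le\frac{\beta s_1^2\|\stheta\|^2}{\gamma^2}\;.
\]
Taking $m=r$ and $\beta=0$ gives the variant in \cite[Appendix E.1]{pareek}.\footnote{The parameter $\beta$ follows our recollection of the proceedings version of \cite{pareek}. All numbering and comparisons here refer to the July 2024 arXiv version.}

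\section{Conclusion}

The separation of \cite{pareek} rests on two elementary facts. With $r$ steps and distinct singular values, the $r$ shrinkage factors can approximate any prescribed values. With one step, any two of them obey a linear relation. The second fact is precise enough to identify the gain, on this family, with the stable rank of the covariance. We have not addressed random designs, or the optimal risk of $k$ steps for $1<k<r$.

\appendix

\section{Proof of Lemma~\ref{lem-risk}}\label{app-risk}

\begin{proof}
Let $\bH:=\X^\top(\X\X^\top+\lambda\bI_d)^{-1}\X=\sum_j a_j\bv_j\bv_j^\top$ and $\hY_i:=\X^\top\htheta_i$. By Eq.~\eqref{eq-rec}, the residuals satisfy
\[
\Y-\hY_0=(\bI_n-\bH)\Y\;,\qquad
\Y-\hY_i=(\bI_n-\bH)\Y+\xi_i\bH\,(\Y-\hY_{i-1})\;.
\]
Unrolling gives $\Y-\hY_k=q(\bH)(\bI_n-\bH)\Y$. Since $q(0)=1$, this says $\hY_k=\sum_j f_j\langle\Y,\bv_j\rangle\bv_j$. The variable $\langle\Y,\bv_j\rangle$ has mean $s_j\langle\stheta,\bu_j\rangle$ and variance $\gamma^2$, and $\X^\top\stheta=\sum_j s_j\langle\stheta,\bu_j\rangle\bv_j$. Direction $\bv_j$ therefore contributes squared bias $\gamma^2w_j(1-f_j)^2$ and variance $\gamma^2f_j^2$ to $\E\|\hY_k-\X^\top\stheta\|^2$.
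\end{proof}

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

\begin{proof}
By Condition 1 and Lemma~\ref{lem-risk}, the excess risk in units of $\gamma^2/n$ is
\begin{equation}\label{eq-R}
R=w_1(1-f_1)^2+\sum_{j=1}^r f_j^2\;.
\end{equation}

\textbf{$r$-step SD}: Fix $\lambda>0$. The values $f_1=w_1/(1+w_1)$ and $f_2=\dots=f_r=0$ give $R=w_1/(1+w_1)<1$. By Condition 3 the points $0,a_1,\dots,a_r$ are distinct. Lagrange interpolation thus gives a polynomial $q(a)=\sum_{i=0}^r c_ia^i$ with $c_0=1$ and $q(a_j)=(1-f_j)/(1-a_j)$ for all $j$.

The factors $1-(1-a_j)q(a_j)$, and hence $R$, are continuous in $c_1,\dots,c_r$. So we may perturb these coefficients to be all nonzero while keeping $R<1$. The parameters $\xi_{r+1-i}:=c_i/c_{i-1}$, $1\le i\le r$, then produce exactly this $q$ in Eq.~\eqref{eq-filter}. This proves Eq.~\eqref{eq-upper}.

\textbf{Ridge and $1$-step SD}: Fix $\lambda>0$, and for each $j$ put
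\[
b_j:=\frac{a_1}{a_j}\;,\qquad t_j:=\frac{1-a_j}{1-a_1}\;.
\]
Both are at least $1$. Their product is $s_1^2/s_j^2$, because $a_j/(1-a_j)=s_j^2/\lambda$. Hence both are at most $s_1^2/s_j^2\le\kappa$.

For ridge, $f_j=a_j$, so $f_j+t_j(1-f_1)=1$. For $1$-step SD, Eq.~\eqref{eq-filter} reads $1-f_j=(1-a_j)(1+\xi a_j)$, that is, $f_j=a_j\bigl(1-\xi(1-a_j)\bigr)$. Therefore, for every $\xi\in\R$,
\begin{equation}\label{eq-key}
b_jf_j+t_j(1-f_1)\;=\;a_1\bigl(1-\xi(1-a_j)\bigr)+(1-a_j)(1+\xi a_1)\;=\;1+a_1-a_j\;.
\end{equation}
In both cases $bf_j+t_j(1-f_1)\ge1$, where $b=1$ for ridge and $b=b_j$ for $1$-step SD. By Cauchy--Schwarz,
\begin{equation}\label{eq-CS}
1\;\le\;\Bigl(b^2+\frac{r\,t_j^2}{w_1}\Bigr)\Bigl(f_j^2+\frac{w_1}{r}(1-f_1)^2\Bigr)\;.
\end{equation}
By Condition 2 the first factor is at most $b^2+1/99\le b^2/0.99$, so the second is at least $0.99/b^2$. The second factors sum over $j$ to $R$. This gives $R\ge0.99\,r$ for ridge, and $R\ge0.99\sum_j b_j^{-2}\ge0.99\,\reff$ for $1$-step SD. Finally, Condition 4 gives $\reff\ge r/\kappa^2\ge r/4$.
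\end{proof}

\section{Proof of Proposition~\ref{prop-tight}}\label{app-tight}

\begin{proof}
\textbf{$k$-step SD}: For $w\ge0$ and $f\in\R$,
\begin{equation}\label{eq-square}
w(1-f)^2+f^2=\frac{w}{1+w}+(1+w)\Bigl(f-\frac{w}{1+w}\Bigr)^2\;.
\end{equation}
Since $w_1\ge99$, Eq.~\eqref{eq-R} gives $R\ge w_1/(1+w_1)\ge0.99$.

\textbf{$1$-step SD}: Take $\xi=-1/a_1$, so that $f_1=1$. By Eq.~\eqref{eq-key}, $f_j=(a_j/a_1)(1+a_1-a_j)$, which tends to $s_j^2/s_1^2$ as $\lambda\to\infty$. Hence $R\to\reff$.

\textbf{Ridge}: As $\lambda\to0$, every $f_j$ tends to $1$, so $R\to r$.
\end{proof}

\section{Proof of Proposition~\ref{prop-general}}\label{app-general}

\begin{proof}
\textbf{$r$-step SD}: By Eq.~\eqref{eq-square}, the right side of Eq.~\eqref{eq-risk} has minimum $\sum_j w_j/(1+w_j)$, attained at $f_j=w_j/(1+w_j)$. Interpolating these values and perturbing as in Appendix~\ref{app-main} comes arbitrarily close to this minimum. The strict inequality follows from $w_m/(1+w_m)<1$ and $w_j/(1+w_j)\le w_j$.

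\textbf{Ridge and $1$-step SD}: Redefine $b_j:=a_m/a_j$ and $t_j:=(1-a_j)/(1-a_m)$. Their product is $s_m^2/s_j^2$, so both lie in $[1,\kappa]$ when $j\ge m$, and in $[1/\kappa,1]$ when $j<m$. We claim that for each $j$,
\[
bf_j+t(1-f_m)\ge1\qquad\text{for some } b\in[1,\kappa] \text{ and } t\in(0,\kappa]\;,
\]
with $b=1$ for ridge. For ridge, take $t=t_j$. For $1$-step SD, the computation in Eq.~\eqref{eq-key} gives $b_jf_j+t_j(1-f_m)=1+a_m-a_j$. If $j\ge m$, the right side is at least $1$, and we take $(b,t)=(b_j,t_j)$. If $j<m$, it equals $1-a_j(1-b_j)\ge b_j$, and we take $(b,t)=(1,t_j/b_j)$.

Cauchy--Schwarz, as in Eq.~\eqref{eq-CS}, now gives
\[
f_j^2+\frac{w_m}{r}(1-f_m)^2\;\ge\;\frac{1}{b^2+r\kappa^2/w_m}\;\ge\;\frac{\mu}{b^2}\;.
\]
The sum over $j$ of the left side is at most the right side of Eq.~\eqref{eq-risk}, and both lower bounds follow.
\end{proof}

\end{document}
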